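\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\RB}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Global Convergence of\\ Majorization Minimization Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kang, Zhang and Li proved that majorization minimization (MM) algorithms for nonconvex regularized problems converge to a critical point, along a path of finite length, when the objective has the Kurdyka-\L{}ojasiewicz property. We give a short, self-contained proof that estimates no subgradient at any iterate. Each MM step determines a ball, of radius proportional to the step, on which the objective does not fall below its next value. The Kurdyka-\L{}ojasiewicz inequality bounds the radius of such a ball, and these bounds telescope. The same argument covers the concave-convex procedure (CCCP).
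\end{abstract}

\section{Introduction}

A majorization minimization (MM) algorithm replaces a difficult objective $F$ by an upper bound that is exact at the current estimate $\w^{(k)}$, and moves to a minimizer $\w^{(k+1)}$ of that bound. In sparse estimation with a nonconvex penalty such as LOG, SCAD or MCP, this leads to proximal gradient and re-weighted $\ell_1$ iterations. The values $F(\w^{(k)})$ are monotone by construction. The harder question is whether the estimates themselves converge.

\citet{kang2015} answered this question for two generic MM schemes, assuming the Kurdyka-\L{}ojasiewicz (KL) property. Their proof follows the standard route. Its central step is the \emph{relative error bound}
\begin{equation}\label{eq:relerr}
\dist\big(\zero,\partial F(\w^{(k+1)})\big)\le b\,\|\w^{(k+1)}-\w^{(k)}\|,
\end{equation}
which is combined with sufficient decrease and the KL inequality to give a recurrence between consecutive step lengths.

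We prove the same theorem, under the same assumptions, without \eqref{eq:relerr} and without the recurrence. The starting point is that $\w^{(k+1)}$ minimizes the surrogate globally, so it can be compared with every point of the space. Our contributions are the following.
\begin{itemize}
\item We reduce both schemes to one inequality between function values (Lemma~\ref{lem:compare}). It gives descent, criticality of cluster points, and a ball around $\w^{(k)}$ on which $F\ge F(\w^{(k+1)})$.
\item We bound the radius of this ball by minimizing one function over it (Lemma~\ref{lem:ball}). Global convergence follows by telescoping (Theorem~\ref{thm:main}). The only outside facts used are compactness of closed balls and the elementary tangent inequalities for smooth and for convex functions.
\item We show that the argument applies unchanged to extended-valued objectives, including those of CCCP, and to some MM sequences for which \eqref{eq:relerr} is false.
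\end{itemize}

\subsection{Related Work and Organization}

The standard route is due to \citet{attouch2013} and \citet{bolte2014}, and it is still used for MM algorithms \citep{adly2026}. The most condensed version that we know is that of \citet[Theorems 5.4 and 6.5]{lewis2023}. They work with slopes in place of subgradients, but keep the relative error hypothesis and the recurrence. Remark~\ref{rem:compare} compares this route with ours.

The closest earlier argument is that of \citet[Section 3.4]{bolte2010} for the exact proximal point method; see also \citet[Section 4]{lewis2022}. A proximal step is a projection onto a sublevel set, and the KL inequality bounds the distance between sublevel sets. The latter fact rests on an error bound of \citet{aze2004}, which is proved by Ekeland's principle. We owe the geometric idea to this work. Our Lemma~\ref{lem:ball} is a local form of their estimate with a worse constant, and we prove it by the familiar finite-dimensional substitute for Ekeland's principle, a quadratic penalty. What we add is the observation that an MM step, though not a projection, is at most a constant times longer than one, even when both the loss and the penalty are linearized.

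Quadratic bounds on the error of a surrogate, and comparison inequalities like Lemma~\ref{lem:compare}, appear in \citet{mairal2013}. \citet{drusvyatskiy2021} use such bounds to prove stationarity of cluster points. There are also other ways to prove convergence when \eqref{eq:relerr} is unavailable. \citet{bolte2016} estimate the subgradients of an auxiliary value function, and \citet{xu2026} estimate approximate subgradients of a weakly convex objective. Both treat algorithms that we do not consider, by considerably longer arguments.

Section~\ref{sec:pre} fixes the definitions. Sections~\ref{sec:problem} and~\ref{sec:mm} describe the problem and the two schemes. Section~\ref{sec:conv} contains the convergence analysis, Section~\ref{sec:cccp} treats CCCP, Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}.

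\section{Preliminaries}\label{sec:pre}

Throughout, $\|\cdot\|$ is the Euclidean norm and $F:\RB^p\to(-\infty,+\infty]$ is proper and lower semi-continuous.

\begin{definition}[Subdifferentials; \citealp{rockafellar1998}]
Let $F(\z)$ be finite. The Fr\'echet subdifferential $\hat\partial F(\z)$ consists of the vectors $\g$ with
\[
F(\w)\ge F(\z)+\langle\g,\w-\z\rangle+o(\|\w-\z\|)\quad\text{as }\w\to\z .
\]
The limiting subdifferential $\partial F(\z)\supset\hat\partial F(\z)$ consists of the limits of vectors $\g_j\in\hat\partial F(\z_j)$, where $\z_j\to\z$ and $F(\z_j)\to F(\z)$. We call $\z$ critical if $\zero\in\partial F(\z)$.
\end{definition}

We need only one consequence of this definition. For $c>0$ and $F(\z)$ finite,
\begin{equation}\label{eq:fermat}
\z\text{ locally minimizes }F+\frac c2\|\cdot-\x\|^2
\quad\Longrightarrow\quad c(\x-\z)\in\partial F(\z).
\end{equation}
Indeed, expanding the square gives $F(\w)\ge F(\z)+\langle c(\x-\z),\w-\z\rangle-\frac c2\|\w-\z\|^2$ near $\z$. We also use Taylor's inequality: if $\nabla h$ is $M$-Lipschitz on a convex set, then on that set
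\begin{equation}\label{eq:taylor}
\big|h(\w)-h(\x)-\langle\nabla h(\x),\w-\x\rangle\big|\le\frac M2\|\w-\x\|^2 .
\end{equation}

\subsection{The Kurdyka-\L{}ojasiewicz Property}

\begin{definition}\label{def:kl}
The KL property holds at $\bar\z\in\dom\partial F$ if
\begin{equation}\label{eq:kl}
\phi'\big(F(\z)-F(\bar\z)\big)\,\dist\big(\zero,\partial F(\z)\big)\ge1
\quad\text{whenever }\z\in\mathcal U\text{ and }0<F(\z)-F(\bar\z)<\eta,
\end{equation}
for some neighborhood $\mathcal U$ of $\bar\z$, some $\eta\in(0,+\infty]$, and some continuous concave $\phi:[0,\eta)\to\RB_+$ that vanishes at $0$ and is $C^1$ with $\phi'>0$ on $(0,\eta)$.
\end{definition}

After decreasing $\eta$ and continuing $\phi$ along its tangent line, we may assume that $\phi$ has these properties on all of $[0,+\infty)$. We do so, and set $\phi(+\infty)=+\infty$.

\section{Problem and Assumptions}\label{sec:problem}

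The setting of this section and the next is that of \citet{kang2015}. Given a loss $f$ and a penalty $r$, the problem is
\[
\min_{\w\in\RB^p}\ F(\w)=f(\w)+r(\w).
\]

\begin{assumption}\label{ass:f}
The loss $f:\RB^p\to\RB_+$ is differentiable, with an $L_f$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{ass:F}
The objective $F$ is real-valued, lower semi-continuous and bounded below. It is also coercive, meaning that $F(\w)\to\infty$ as $\|\w\|\to\infty$.
\end{assumption}

\section{Majorization Minimization Algorithms}\label{sec:mm}

\subsection{Majorization of the Loss}

\begin{assumption}\label{ass:Qf}
The surrogate $Q_f(\cdot|\w^{(k)})\ge f$ has the same value and gradient as $f$ at $\w^{(k)}$. Its gradient is $L_{Q_f}$-Lipschitz, and the difference $Q_f(\cdot|\w^{(k)})-f$ is $\gamma$-strongly convex with $\gamma>0$.
\end{assumption}

As in the analysis of \citet{kang2015}, the constants $\gamma$ and $L_{Q_f}$ do not depend on $k$.

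\subsection{Majorization of the Penalty}

\begin{assumption}\label{ass:r}
The penalty is $r(\w)=\sum_{i=1}^p\zeta(|w_i|)$ for a concave differentiable $\zeta:\RB_+\to\RB_+$ whose derivative is $L_\zeta$-Lipschitz on $[0,+\infty)$.
\end{assumption}

Replacing $\zeta$ by its tangent lines gives the surrogate
\[
Q_r(\w|\w^{(k)})=\sum_{i=1}^p\Big[\zeta(|w_i^{(k)}|)+\zeta'(|w_i^{(k)}|)\big(|w_i|-|w_i^{(k)}|\big)\Big].
\]

\subsection{The Two MM Schemes}

From an arbitrary $\w^{(0)}\in\RB^p$, the algorithm repeats one of the updates
\begin{align}
\w^{(k+1)}&\in\argmin_{\w}\ \big\{Q_f(\w|\w^{(k)})+r(\w)\big\},\label{eq:op1}\\
\w^{(k+1)}&\in\argmin_{\w}\ \big\{Q_f(\w|\w^{(k)})+Q_r(\w|\w^{(k)})\big\}.\label{eq:op2}
\end{align}
Any minimizer may be chosen. In both cases we write $Q_k$ for the function being minimized, and $F_k=F(\w^{(k)})$.

\section{Convergence Analysis}\label{sec:conv}

The first lemma contains all that we use about the algorithm.

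\begin{lemma}\label{lem:compare}
Under Assumptions~\ref{ass:f}, \ref{ass:Qf} and~\ref{ass:r}, put $L=L_f+L_{Q_f}+L_\zeta$. Both \eqref{eq:op1} and \eqref{eq:op2} satisfy
\begin{equation}\label{eq:star}
F_{k+1}+\frac\gamma2\|\w^{(k+1)}-\w^{(k)}\|^2\le F(\w)+\frac L2\|\w-\w^{(k)}\|^2
\quad\text{for all }\w\in\RB^p,\ k\ge0.\tag{$\star$}
\end{equation}
\end{lemma}

By \eqref{eq:star}, we have $F\ge F_{k+1}$ on the closed ball with center $\w^{(k)}$ and radius
\[
\rho_k=\sqrt{\gamma/L}\;\|\w^{(k+1)}-\w^{(k)}\|,
\]
and $F>F_{k+1}$ in its interior. The KL inequality limits the size of such a ball.

\begin{lemma}[Main Lemma]\label{lem:ball}
Suppose that \eqref{eq:kl} holds with $F(\bar\z)=0$. Let $B\subset\mathcal U$ be a closed ball with center $\x$ and radius $\rho>0$, where $F(\x)<\eta$. If, for some $m\ge0$, we have $F\ge m$ on $B$ and $F>m$ in the interior of $B$, then
\[
\rho\le2\big[\phi(F(\x))-\phi(m)\big].
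\]
\end{lemma}

With $\x=\w^{(k)}$ and $m=F_{k+1}$, the right-hand side telescopes. This gives the main theorem of \citet{kang2015}.

\begin{theorem}[Global Convergence]\label{thm:main}
Let Assumptions~\ref{ass:f}--\ref{ass:r} hold, and let $F$ have the KL property throughout $\dom\partial F$. Then every sequence generated by \eqref{eq:op1} or \eqref{eq:op2}
\begin{enumerate}
\item[\emph{(i)}] has finite length, that is, $\sum_{k=0}^\infty\|\w^{(k+1)}-\w^{(k)}\|<\infty$;
\item[\emph{(ii)}] converges to a critical point of $F$.
\end{enumerate}
More generally, let $F:\RB^p\to(-\infty,+\infty]$ be lower semi-continuous and coercive, with the KL property at its critical points. Then \emph{(i)} and \emph{(ii)} hold for every sequence that has $F_0<\infty$ and satisfies \eqref{eq:star} for some $\gamma,L>0$.
\end{theorem}

\begin{remark}\label{rem:compare}\normalfont
The standard proof of Theorem~\ref{thm:main} has three steps that are absent here.
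\begin{enumerate}
\item[(a)] It establishes \eqref{eq:relerr}. For scheme \eqref{eq:op2} the error $Q_k-F$ is in general nonsmooth. \citet{kang2015} therefore compute the subdifferentials of $r$ and $Q_r$, match their elements coordinate by coordinate, and apply a sum rule.
\item[(b)] It deduces criticality of cluster points from \eqref{eq:relerr} and the closedness of $\partial F$.
\item[(c)] It applies the KL inequality at $\w^{(k)}$, where \eqref{eq:relerr} involves the previous step. This gives a quadratic recurrence in two consecutive step lengths, which must be linearized before it can be summed.
\end{enumerate}
In their place we use the upper Taylor bound in Lemma~\ref{lem:compare} and the one minimization in Lemma~\ref{lem:ball}. Like \citet{attouch2013}, we use the KL property at a single point, so we need neither the structure of the cluster set nor a uniformized KL inequality.
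\end{remark}

\section{Extension to the Concave-Convex Procedure}\label{sec:cccp}

Let $F=\delta_{\mathcal C}+u-v$, where $\delta_{\mathcal C}$ is $0$ on a nonempty closed convex set $\mathcal C$ and $+\infty$ elsewhere. CCCP \citep{yuille2003} is the iteration
\begin{equation}\label{eq:cccp}
\w^{(k+1)}=\argmin_{\w\in\mathcal C}\ \big\{u(\w)-\langle\nabla v(\w^{(k)}),\w\rangle\big\}.
\end{equation}

\begin{assumption}\label{ass:cccp}
The functions $u,v:\RB^p\to\RB$ are convex and $C^1$, $u$ is $\sigma$-strongly convex with $\sigma>0$, and $\nabla v$ is $L_v$-Lipschitz.
\end{assumption}

This iteration also satisfies \eqref{eq:star}, so we recover the global convergence of CCCP proved by \citet{kang2015}.

\begin{theorem}[Global Convergence of CCCP]\label{thm:cccp}
Let Assumption~\ref{ass:cccp} hold, and let $F$ be coercive with the KL property throughout $\dom\partial F$. Then the sequence \eqref{eq:cccp} has finite length and converges to a critical point of $F$.
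\end{theorem}

\section{An Example}\label{sec:example}

Inequality \eqref{eq:star} does not imply \eqref{eq:relerr}, so our proof does not use that bound implicitly. To see this, we borrow a function from \citet{drusvyatskiy2021}. On $\RB$, let $c(w)=w+w^2/2$ and
\[
F(w)=|c(w)|,\qquad Q(w|x)=|c(x)+c'(x)(w-x)|+(w-x)^2 .
\]
Then $\frac12(w-x)^2\le Q(w|x)-F(w)\le\frac32(w-x)^2$. As in the last step of Appendix~\ref{sec:proof1}, the MM sequence satisfies \eqref{eq:star} with $\gamma=1$ and $L=3$.

For $0<x\le\frac12$, the convex function $Q(\cdot|x)$ is minimized at its kink $x^+=x^2/(2+2x)$, because $2|x^+-x|\le1\le c'(x)$. Starting from $\frac12$, the iterates are therefore positive and tend to $0$. The steps tend to $0$ while $F'(w^{(k)})=1+w^{(k)}>1$, so \eqref{eq:relerr} fails for every $b$.

\section{Conclusions}\label{sec:conclusion}

The global convergence theorem of \citet{kang2015} follows from two facts. An MM step is at most a constant times the distance to the sublevel set that it reaches, and the KL inequality bounds that distance by a telescoping quantity. Both facts have direct proofs of a few lines, and together they cover both MM schemes and CCCP. We have not revisited the separate results of that paper on convergence rates.

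\appendix

\section{Proofs}\label{sec:proofs}

\subsection{The proof of Lemma~\ref{lem:compare}}\label{sec:proof1}

\begin{proof}
Write $\x=\w^{(k)}$. The function $Q_f(\cdot|\x)-f$ and its gradient vanish at $\x$. Strong convexity and \eqref{eq:taylor} therefore give
\[
\frac\gamma2\|\w-\x\|^2\le Q_f(\w|\x)-f(\w)\le\frac{L_f+L_{Q_f}}2\|\w-\x\|^2 .
\]
Concavity of $\zeta$ and \eqref{eq:taylor} give
\[
0\le Q_r(\w|\x)-r(\w)\le\frac{L_\zeta}2\sum_{i=1}^p\big(|w_i|-|x_i|\big)^2\le\frac{L_\zeta}2\|\w-\x\|^2 .
\]
Hence $F+\frac\gamma2\|\cdot-\x\|^2\le Q_k\le F+\frac L2\|\cdot-\x\|^2$ in both schemes. Now \eqref{eq:star} follows from $Q_k(\w^{(k+1)})\le Q_k(\w)$.
\end{proof}

\subsection{The proof of Lemma~\ref{lem:ball}}

\begin{proof}
Let $\z$ minimize the lower semi-continuous function $\phi\circ F+\frac1{2\rho}\|\cdot-\x\|^2$ over $B$. Comparison with the center gives
\[
\phi(F(\z))+\frac1{2\rho}\|\z-\x\|^2\le\phi(F(\x)).
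\]
Since $F(\z)\ge m$, it suffices to show that $\|\z-\x\|=\rho$.

Suppose instead that $\z$ is interior. Then $0<F(\z)\le F(\x)<\eta$. Put $s=\phi'(F(\z))>0$. By concavity, $s[F(\w)-F(\z)]\ge\phi(F(\w))-\phi(F(\z))$ for $\w\in B$, so $\z$ also minimizes $sF+\frac1{2\rho}\|\cdot-\x\|^2$ over $B$. By \eqref{eq:fermat}, $(\x-\z)/(s\rho)\in\partial F(\z)$. Thus
\[
s\,\dist(\zero,\partial F(\z))\le\|\x-\z\|/\rho<1,
\]
which contradicts \eqref{eq:kl}.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:compare}, it suffices to prove the general statement.

Taking $\w=\w^{(k)}$ in \eqref{eq:star} gives $F_k-F_{k+1}\ge\frac L2\rho_k^2$. So $F_k$ decreases to a limit $F_\infty$, and by coercivity a subsequence of $\w^{(k)}$ converges to some $\w^*$. Lower semi-continuity, followed by \eqref{eq:star} along this subsequence, gives
\[
F(\w^*)\le F_\infty\le F(\w)+\frac L2\|\w-\w^*\|^2\quad\text{for all }\w .
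\]
Hence $F_\infty=F(\w^*)$, and $\w^*$ is critical by \eqref{eq:fermat}. Subtracting a constant from $F$, we may assume that $F(\w^*)=0$. Then $F_k\downarrow0$ and $\rho_k\to0$.

Take $\mathcal U,\eta,\phi$ from the KL property at $\w^*$, and $\epsilon>0$ such that $\mathcal U$ contains the ball of radius $2\epsilon$ about $\w^*$. Put
\[
C=2\sqrt{L/\gamma},\qquad V_k=\|\w^{(k)}-\w^*\|+C\phi(F_k).
\]
Since $V_k\to0$ along the subsequence, we can fix $K$ such that $V_K<\epsilon$, and such that $\rho_k<\epsilon$ and $F_k<\eta$ for all $k\ge K$.

Suppose that $k\ge K$ and $V_k<\epsilon$. The closed ball of radius $\rho_k$ about $\w^{(k)}$ then lies in $\mathcal U$. By \eqref{eq:star}, Lemma~\ref{lem:ball} applies to it with $m=F_{k+1}$ and gives
\begin{equation}\label{eq:step}
\|\w^{(k+1)}-\w^{(k)}\|\le C\big[\phi(F_k)-\phi(F_{k+1})\big];
\end{equation}
if $\rho_k=0$, this holds trivially. The triangle inequality now yields $V_{k+1}\le V_k<\epsilon$. By induction, \eqref{eq:step} holds for all $k\ge K$, and so
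\[
\sum_{k=K}^\infty\|\w^{(k+1)}-\w^{(k)}\|\le C\phi(F_K)<\infty .
\]
This proves (i). The sequence is therefore Cauchy, and its limit is its cluster point $\w^*$. This proves (ii).
\end{proof}

\subsection{The proof of Theorem~\ref{thm:cccp}}

\begin{proof}
The point $\w^{(k+1)}$ minimizes the $\sigma$-strongly convex function
\[
Q_k=\delta_{\mathcal C}+u-v(\w^{(k)})-\langle\nabla v(\w^{(k)}),\cdot-\w^{(k)}\rangle .
\]
Convexity of $v$ and \eqref{eq:taylor} give $F\le Q_k\le F+\frac{L_v}2\|\cdot-\w^{(k)}\|^2$. Therefore, for all $\w$,
\[
F_{k+1}+\frac\sigma2\|\w-\w^{(k+1)}\|^2\le Q_k(\w)\le F(\w)+\frac{L_v}2\|\w-\w^{(k)}\|^2 .
\]
Since $\|\w-\w^{(k+1)}\|^2\ge\frac12\|\w^{(k+1)}-\w^{(k)}\|^2-\|\w-\w^{(k)}\|^2$, inequality \eqref{eq:star} holds with $\gamma=\sigma/2$ and $L=L_v+\sigma$. Apply the general statement of Theorem~\ref{thm:main} to the sequence starting at $\w^{(1)}\in\mathcal C$.
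\end{proof}

\end{document}
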